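# A Short Proof of Convergence for Stochastic Gradient-Response Schemes under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal result of Xiao and Shanbhag [12] concerns stochastic nonconvex games with quadratic growth. It states that synchronous and asynchronous gradient response approach the set of quasi-Nash equilibria almost surely, and at a sublinear rate in mean square. We give a short, self-contained proof. First, an asynchronous step is within $\mathcal O(k^{-3/2})$ in $L^2$ of an unbiased step of size $1/k$, so one recursion serves both schemes. Second, almost sure convergence follows from the mean-square rate by the Cauchy–Schwarz inequality. The law of the iterated logarithm, Chung's lemma and supermartingale convergence are not needed. The argument also improves the asynchronous exponent from below $\min\{2\alpha,1/2\}$ or equal to $2\alpha$ to the optimal $\min\{2\alpha,1\}$, where $\alpha$ is the growth coefficient. Finally, we show that the explicit synchronous bound of [12] holds at all but at most one iteration, where it can fail and the sharp correction factor is $9/8$.

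**Key words.** nonconvex games, quasi-Nash equilibrium, asynchronous updates, quadratic growth

## 1. Introduction

In a stochastic $N$-player game, player $i\in[N]$ takes the rival strategies $x_{-i}$ as given and faces the problem
$$
\min_{x_i\in X_i} f_i(x_i,x_{-i})\triangleq\mathbb E\big[\tilde f_i(x_i,x_{-i},\boldsymbol\xi)\big].
$$
Without convexity, a natural target is a quasi-Nash equilibrium (QNE) [8], a profile at which every player is first-order stationary. Xiao and Shanbhag [12] study two projected stochastic gradient methods for finding one. In the synchronous scheme (**SSGR**), all players move at once. In the asynchronous scheme (**SAGR**), one random player moves, with a stepsize equal to the reciprocal of her own update count. We take their main theorem to be the guarantee for these schemes under quadratic growth (QG), stated in two parts as [12, Theorems 3.5 and 4.5].

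**Related work.** The synchronous analysis in [12] follows the classical one for strongly convex problems [7]. The difficulty lies in the asynchronous part, where the stepsizes are random and correlated with the iterates. The only earlier proof we know is that of [12]. Following [4, 6], it compares the stepsizes with deterministic ones by the law of the iterated logarithm. It then uses a separate recursion with random coefficients, a supermartingale lemma and an extension of Chung's lemma.

Our proof borrows several ideas. The basic recursion and its induction are those of [7], and the a priori bound on the distance is from [9]. Chen and Nanda [2] interpret count-based stepsizes as importance sampling, and obtain $\widetilde{\mathcal O}(1/k)$ rates for Q-learning using Markov chain concentration. We use the same interpretation, together with classical inverse moments of the binomial law [1, 11]. The resulting errors accumulate much as in inexact gradient methods [10].

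> **Questions.** (i) Does the synchronous recursion already imply the asynchronous theorem? (ii) Can the whole proof be carried out with second moments?

Both answers are affirmative. Table 1 compares the two proofs.

| | Proof in [12] | This paper |
|---|---|---|
| one-step recursion | one for each scheme | one for both |
| random stepsizes | law of the iterated logarithm | one binomial second moment |
| SAGR rate | extended Chung lemma | triangle inequality |
| a.s. convergence | supermartingale lemma | Cauchy–Schwarz inequality |
| SAGR exponent, up to logarithms | $\min\{2\alpha,t\}$ for any $t<1/2$ | $\min\{2\alpha,1\}$ |

*Table 1: Tools and conclusions under quadratic growth.*

**Outline.** Section 2 proves two lemmas common to both schemes. Section 3 treats SSGR and, as a complement, the deterministic linear rate of [12]. Section 4 treats SAGR, and Section 5 concludes.

**Notation.** We write $\Pi_X$ for the Euclidean projection onto $X$. For a random vector $Z$, we set $\|Z\|_{L^2}\triangleq(\mathbb E\|Z\|^2)^{1/2}$.

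## 2. Preliminaries

### 2.1. QNE and quadratic growth

Let $X\triangleq\prod_iX_i$, $F_i\triangleq\nabla_{x_i}f_i$ and $F\triangleq(F_i)_{i=1}^N$. The set of QNE is
$$
X^*\triangleq\{x^*\in X: F(x^*)^\top(x-x^*)\ge0\ \text{ for all }x\in X\}.
$$

*Assumption A.* The sets $X_i\subseteq\mathbb R^{n_i}$ are closed and convex. Each $f_i$ is continuously differentiable in $x_i$, with $F_i(x)=\mathbb E[\nabla_{x_i}\tilde f_i(x,\boldsymbol\xi)]$. The set $X^*$ is nonempty and closed.

Write $d(x)\triangleq\operatorname{dist}(x,X^*)$. Quadratic growth with coefficient $\alpha>0$ means that
$$
(x-x^*)^\top F(x)\ge\alpha\,d(x)^2\qquad\text{for all }x\in X,\ x^*\in X^*. \tag{QG}
$$
For a sequence of iterates $\{x^k\}$, we put $d_k\triangleq d(x^k)$ and $e_k\triangleq\mathbb E[d_k^2]$.

### 2.2. Two lemmas

**Lemma 2.1 (One unbiased step).** *Let Assumption A and (QG) hold, and let $\|F\|\le M_F$ on $X$.*

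*(i) We have $d\le M_F/\alpha$ on $X$.*

*(ii) Let $x$ be a random point of $X$, and let $g$ satisfy $\mathbb E[g\mid x]=F(x)$ and $\|g\|_{L^2}\le G$. Then, for every constant $\gamma>0$,*
$$
\mathbb E\big[d(\Pi_X[x-\gamma g])^2\big]\le(1-2\alpha\gamma)\,\mathbb E[d(x)^2]+\gamma^2G^2 .
$$

*Proof.* Let $z$ be a nearest point to $x$ in $X^*$, chosen measurably (say, the lexicographically smallest). Then $\alpha d(x)^2\le(x-z)^\top F(x)\le M_Fd(x)$, which gives (i). Since $\Pi_X$ is nonexpansive and fixes $z$,
$$
d(\Pi_X[x-\gamma g])^2\le d(x)^2-2\gamma(x-z)^\top g+\gamma^2\|g\|^2. \tag{2.1}
$$
Take expectations, conditioning on $x$ in the middle term, and apply (QG). ∎

The next lemma is a form of the familiar principle that a slowly varying sequence which is small on average must tend to zero.

**Lemma 2.2 (From a rate to a.s. convergence).** *Suppose that $e_k=\mathcal O(k^{-s})$ for some $s>0$ and that $\|x^{k+1}-x^k\|_{L^2}=\mathcal O(1/k)$. Then $d_k\to0$ a.s.*

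*Proof.* As $d$ is 1-Lipschitz, the Cauchy–Schwarz inequality gives
$$
\mathbb E|d_{k+1}^2-d_k^2|\le\|d_{k+1}+d_k\|_{L^2}\,\|x^{k+1}-x^k\|_{L^2}=\mathcal O(k^{-1-s/2}).
$$
Hence $\sum_k|d_{k+1}^2-d_k^2|<\infty$ a.s., so $d_k^2$ converges a.s. The limit is zero by Fatou's lemma. ∎

## 3. The synchronous scheme

Let $\mathcal F_k$ be the history before iteration $k$.

> **Algorithm 1 (SSGR).** Start from $x^0\in X$. At iteration $k\ge0$, sample $g^k\triangleq(\nabla_{x_i}\tilde f_i(x^k,\xi_i^k))_{i=1}^N$ and set $x^{k+1}\triangleq\Pi_X[x^k-\gamma^kg^k]$.

*Assumption B.* For all $k$, we have $\mathbb E[g^k\mid\mathcal F_k]=F(x^k)$ and $\mathbb E[\|g^k-F(x^k)\|^2\mid\mathcal F_k]\le M_w^2$. Moreover, $\|F\|\le M_F$ on $X$.

With $G^2\triangleq M_w^2+M_F^2$, we have $\|g^k\|_{L^2}\le G$, and Lemma 2.1 gives
$$
e_k\le G^2/\alpha^2,\qquad e_{k+1}\le(1-2\alpha\gamma^k)e_k+(\gamma^k)^2G^2. \tag{3.1}
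$$

### 3.1. SSGR under QG

The following is [12, Theorem 3.5], with one correction in (i). Remark 3.2 shows that the correction is necessary.

**Theorem 3.1 (SSGR under QG).** *Let Assumptions A and B and (QG) hold.*

*(i) (Diminishing stepsize.) Let $\gamma^k=\gamma^0/k$ for $k\ge1$, where $a\triangleq2\alpha\gamma^0>1$, and set*
$$
Q\triangleq\max\Big\{\frac{2(\gamma^0)^2G^2}{a-1},\,e_0\Big\}.
$$
*Then $d_k\to0$ a.s., and $e_k\le Q/k$ for all $k\ge1$, with at most one exception. An exceptional index satisfies $k\ge3$ and $a+1<2k<a+3$, and there $e_k\le\frac98Q/k$.*

*(ii) (Constant stepsize.) Let $\gamma^k\equiv\gamma\in(0,\frac1{2\alpha})$.*

*(ii-1) If $k\ge\frac1{2\alpha\gamma}\log\frac1\gamma$, then $e_k\le(e_0+\frac{G^2}{2\alpha})\gamma$.*

*(ii-2) If $K>\tilde C\triangleq\frac{G^2}{2\alpha^2}$ and $\gamma=\frac1{2\alpha}\big(1-(\frac{\tilde C}{K+1})^{1/K}\big)$, then $e_{K+1}=\mathcal O(\frac{\log K}K)$.*

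*Proof.* (i) Put $c\triangleq(\gamma^0)^2G^2$, so that $2c\le(a-1)Q$. If $k\ge a$ and $e_k\le Q/k$, then (3.1) gives
$$
e_{k+1}\le\frac{(k-a)Q+c}{k^2}\le\frac{(k-1)Q}{k^2}\le\frac Q{k+1}.
$$
It remains to treat $1\le k\le\lceil a\rceil$. Here (3.1) gives $e_k\le4c/a^2$. For $k\ge2$ it also gives $e_k\le c/(k-1)^2$, because the coefficient of $e_{k-1}$ is negative. With $m\triangleq\max\{a/2,k-1\}$, we obtain
$$
\frac{ke_k}Q\le\frac{k(a-1)}{2m^2}\le\frac{(m+1)(2m-1)}{2m^2}=\frac98-\frac{(m-2)^2}{8m^2}.
$$
If $k\le2$ or $2k\le a+1$, then $k(a-1)\le a^2/2\le2m^2$. If $2k\ge a+3$, then $k(a-1)\le2k(k-2)\le2m^2$. In these cases $e_k\le Q/k$. They include $k=\lceil a\rceil$, which either equals $2$ or satisfies $2k\ge a+3$, so the induction starts.

Since $\|x^{k+1}-x^k\|_{L^2}\le\gamma^0G/k$, Lemma 2.2 yields $d_k\to0$ a.s.

(ii) Iterating (3.1) gives
$$
e_k\le(1-2\alpha\gamma)^ke_0+\frac{\gamma G^2}{2\alpha}.
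$$
In (ii-1), we have $(1-2\alpha\gamma)^k\le\exp(-2\alpha\gamma k)\le\gamma$. In (ii-2), put $r\triangleq\tilde C/(K+1)$. Then $(1-2\alpha\gamma)^{K+1}\le r$ and $2\alpha\gamma=1-r^{1/K}\le\frac1K\log\frac1r$. Hence $e_{K+1}\le re_0+\frac{\tilde C}{2K}\log\frac1r=\mathcal O(\frac{\log K}K)$. ∎

**Remark 3.2.** In [12], the bound $e_k\le Q/k$ is asserted for every $k\ge1$, but the usual induction needs $1-a/k\ge0$. For a counterexample, take one player, no noise, $X=[-1,1]$ and the Huber objective with derivative $F(x)=\Pi_{[-1,1]}[x/\varepsilon]$, where $0<\varepsilon<1$. Then $X^*=\{0\}$ and $\alpha=M_F=1$, and any $M_w>0$ is admissible. With $\gamma^0=\gamma^1=2$ and $\gamma^2=1$, one trajectory is
$$
x^0=\frac{\varepsilon}{(1-2/\varepsilon)^2},\qquad x^1=\frac{\varepsilon}{1-2/\varepsilon},\qquad x^2=\varepsilon,\qquad x^3=\varepsilon-1 .
$$
Here $Q=\frac83(1+M_w^2)$, so $3e_3/Q=\frac98(1-\varepsilon)^2/(1+M_w^2)$. This tends to $9/8$ as $\varepsilon,M_w\to0$. Thus the exception occurs, and the factor $9/8$ cannot be lowered.

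### 3.2. The linear rate under quasi sharpness

Inequality (2.1) also gives [12, Theorem 3.8], which is not needed later. The induction is that of [3, 12], shortened by completing a square.

**Theorem 3.3 (Linear rate).** *Let Assumption A hold and let $\|F\|\le M_F$ on $X$. Suppose that $(x-x^*)^\top F(x)\ge\beta d(x)$ for all $x\in X$ and $x^*\in X^*$, where $\beta>0$. Let $\lambda\in(0,1)$ satisfy $\tau^2\le1/(2-\lambda)$, where $\tau\triangleq\beta/M_F$. Given $\gamma^0>0$, set*
$$
q\triangleq\sqrt{1-(1-\lambda)\tau^2},\qquad R\triangleq\gamma^0M_F^2/\beta .
$$
*Run Algorithm 1 with $g^k=F(x^k)$ and $\gamma^k=\gamma^0q^k$. If $d_0\le R/(1-\sqrt\lambda)$, then $d_k\le\max\{R,d_0\}\,q^k$ for all $k\ge0$.*

*Proof.* Let $E\triangleq\max\{R,d_0\}$, so that $0\le E-R\le\sqrt\lambda E$, and let $u_k\triangleq d_k/q^k$. By (2.1),
$$
q^2u_{k+1}^2\le(1-\tau^2)u_k^2+\tau^2(u_k-R)^2 .
$$
The right side is convex in $u_k$. At $u_k=0$ it is at most $\tau^2E^2\le q^2E^2$. At $u_k=E$ it is at most $(1-\tau^2+\lambda\tau^2)E^2=q^2E^2$. Hence $u_k\le E$ implies $u_{k+1}\le E$, and $u_0\le E$ by definition. ∎

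## 4. The asynchronous scheme

Let $T_i^k\triangleq1+\#\{0\le t<k:i(t)=i\}$, where $i(t)$ is the player selected at iteration $t$. This count is determined by the history $\mathcal F_k$.

> **Algorithm 2 (SAGR).** Start from $x^0\in X$. At iteration $k\ge0$, draw $i(k)$ independently of $\mathcal F_k$, with $\mathbb P[i(k)=i]=p_i>0$. The selected player $i=i(k)$ samples $h^k\triangleq\nabla_{x_i}\tilde f_i(x^k,\xi_i^k)$ and sets $x_i^{k+1}\triangleq\Pi_{X_i}[x_i^k-h^k/T_i^k]$. The other players keep their strategies.

*Assumption C.* Given $\mathcal F_k$ and $i(k)=i$, the error $h^k-F_i(x^k)$ has mean zero and second moment at most $M_{w,i}^2$. Moreover, $\|F_i\|\le M_{F,i}$ on $X$.

We set
$$
M_i^2\triangleq M_{w,i}^2+M_{F,i}^2,\qquad L^2\triangleq5\sum_{i=1}^N\frac{M_i^2}{p_i^2}.
$$
The variable $T_i^k-1$ is binomial with parameters $(k,p_i)$. We need only the following fact about it.

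**Lemma 4.1 (Stepsize error).** *Let $T-1$ be binomial with parameters $(k,p)$, and let $\mu\triangleq kp>0$. Then $\mathbb E[(1/T-1/\mu)^2]\le5/\mu^3$.*

*Proof.* For every integer $r\ge1$, the binomial theorem gives
$$
\mathbb E\Big[\frac1{T(T+1)\cdots(T+r-1)}\Big]=\frac{k!}{(k+r)!\,p^r}\sum_{j=0}^k\binom{k+r}{j+r}p^{j+r}(1-p)^{k-j}\le\mu^{-r}.
$$
Since $T\ge1$, we have $\frac1{T^2}\le\frac1{T(T+1)}+\frac3{T(T+1)(T+2)}$, and so $\mathbb E[T^{-2}]\le\mu^{-2}+3\mu^{-3}$. By Jensen's inequality, $\mathbb E[T^{-1}]\ge(1+\mu)^{-1}\ge\mu^{-1}-\mu^{-2}$. Expanding the square gives the claim. ∎

**Theorem 4.2 (SAGR under QG).** *Let Assumptions A and C and (QG) hold. Then $d_k\to0$ a.s., and for all $k\ge1$,*
$$
k^\alpha\sqrt{e_k}\le\Big(e_1+4^\alpha L^2\sum_{j=1}^{k-1}j^{2\alpha-2}\Big)^{1/2}+2^\alpha L\sum_{j=1}^{k-1}j^{\alpha-3/2}. \tag{4.1}
$$
*In particular,*
$$
e_k=\begin{cases}\mathcal O(k^{-1}),&2\alpha>1,\\ \mathcal O(k^{-1}\log^2k),&2\alpha=1,\\ \mathcal O(k^{-2\alpha}),&2\alpha<1.\end{cases} \tag{4.2}
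$$

*Proof.* Fix $k\ge1$. Let $g^k$ be the vector whose block $i(k)$ is $h^k/p_{i(k)}$ and whose other blocks vanish. Then $\mathbb E[g^k\mid\mathcal F_k]=F(x^k)$ and $\mathbb E\|g^k\|^2\le\sum_iM_i^2/p_i\le L^2$. We compare $x^{k+1}$ with the unbiased step
$$
\hat x^{k+1}\triangleq\Pi_X[x^k-g^k/k].
$$
Both steps move only the selected player $i$, using the same sample $h^k$, with stepsizes $1/T_i^k$ and $1/(kp_i)$ respectively. We use nonexpansiveness, condition on $\mathcal F_k$ and $i(k)$, and apply Lemma 4.1 to get
$$
\mathbb E\|x^{k+1}-\hat x^{k+1}\|^2\le\sum_{i=1}^Np_iM_i^2\,\mathbb E\Big[\Big(\frac1{T_i^k}-\frac1{kp_i}\Big)^2\Big]\le\frac{L^2}{k^3}. \tag{4.3}
$$
Now $d_{k+1}\le d(\hat x^{k+1})+\|x^{k+1}-\hat x^{k+1}\|$. Lemma 2.1 and the triangle inequality in $L^2$ therefore yield
$$
\sqrt{e_{k+1}}\le\Big(\big(1-\tfrac{2\alpha}k\big)e_k+\frac{L^2}{k^2}\Big)^{1/2}+\frac L{k^{3/2}} .
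$$
Multiply by $(k+1)^\alpha$ and put $y_k\triangleq k^\alpha\sqrt{e_k}$. We have $1-\frac{2\alpha}k\le\exp(-\frac{2\alpha}k)\le(\frac k{k+1})^{2\alpha}$ and $k+1\le2k$, so
$$
y_{k+1}\le\big(y_k^2+4^\alpha L^2k^{2\alpha-2}\big)^{1/2}+2^\alpha Lk^{\alpha-3/2}.
$$
This gives (4.1) by induction, because $\sqrt{(A+B)^2+C^2}\le\sqrt{A^2+C^2}+B$ for $B\ge0$.

In the three cases of (4.2), the right side of (4.1) is $\mathcal O(k^{\alpha-1/2})$, $\mathcal O(\log k)$ and $\mathcal O(1)$ respectively, which proves the rates. Finally, (4.3) gives $\|x^{k+1}-x^k\|_{L^2}\le L/k+L/k^{3/2}$, so $d_k\to0$ a.s. by Lemma 2.2. ∎

**Remark 4.3.** Theorem 4.2 contains [12, Theorem 4.5]. Besides a.s. convergence, that theorem asserts the following bounds on $e_{k+1}$ for each $t=\frac12-\tilde d\in(0,\frac12)$:

- $C_tk^{-t}+o(k^{-t})$, with an explicit $C_t>0$, if $2\alpha>t$;
- $\mathcal O(k^{-2\alpha}\log k)$ if $2\alpha=t$;
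- $\mathcal O(k^{-2\alpha})$ if $2\alpha<t$.

In the first case, (4.2) gives $o(k^{-t})$, so even $C_t=0$ is valid. In the other two cases it gives $\mathcal O(k^{-2\alpha})$.

Working in $L^2$ also avoids a gap. The stepsize estimates of [12, Lemma 4.2] hold only after a random time, since for $N\ge2$ the event $T_i^k=2$ has positive probability at every $k\ge1$. Taking unconditional expectations of the resulting recursion, as is done there, requires a further argument. Estimate (4.3) holds for every $k\ge1$.

**Remark 4.4.** The exponents in (4.2) cannot be improved. Take one player with $X=[-1,1]$ and $\tilde f(x,\xi)=\frac\alpha2(x-\xi)^2$, where $\xi=\pm1$ with equal probability. For $k\ge\alpha$, the point $x^k$ is a convex combination of $x^{k-1}$ and the new sample, and
$$
e_k=(1-\alpha/k)^2e_{k-1}+\alpha^2/k^2 .
$$
For $k\ge j\ge2\alpha$, the product $\prod_{l=j+1}^k(1-\alpha/l)^2$ is at least a positive constant times $(j/k)^{2\alpha}$. Hence $e_k$ is at least a positive constant times $k^{-2\alpha}\sum_{2\alpha\le j\le k}j^{2\alpha-2}$. This matches (4.2) when $2\alpha\ne1$, and matches it up to one logarithm when $2\alpha=1$.

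## 5. Concluding remarks

Under quadratic growth, asynchronous gradient response is a small perturbation, in mean square, of an unbiased projected step. One recursion and one binomial estimate then give the rates, and the rates give almost sure convergence. As observed in [12], if the game has a smooth pseudoconvex potential, every QNE minimizes it, so the same conclusions hold for Nash equilibria. We have not revisited the results of [12] on the acute angle condition or on the modified scheme SAMGR.
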